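\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{{\bar\varepsilon}}
\newcommand{\unif}{\mathsf u}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Succ}{Succ}

\title{A Linear Query Lower Bound and a Strong Converse for Decoded
Quantum Interferometry on Random Regular Max-XORSAT}
\author{Claude}
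\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To sample from a Gibbs measure, decoded quantum interferometry (DQI)
must recover a codeword from $m$ qudits. Augustino et al.\ proved that,
above the tree reconstruction threshold $\beta_d$, a typical symbol
cannot be recovered reliably from a tree-shaped ball of at most
$m^{1/2-\Omega(1)}$ qudits around it. We remove the locality assumption
and raise the number of qudits to the optimal order. Consider Max-XORSAT
on random $(k,D)$-regular instances with $2\le k<D$, at a fixed finite
$\beta>\beta_d$. For every $\eta>0$ there is $\delta>0$ such that, with
high probability over the instance, a decoder making $\delta m$ quantum
queries to the qudits recovers $s\le\delta m$ uniformly random symbols
with probability at most $(P^++\eta)^s$. Here $P^+<1$, and at all but
countably many $\beta$ it equals the limiting success probability of
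belief propagation with quantum messages. Consequently, decoders that
commit to the symbols in a random order, using $o(m/\log m)$ queries for
each, have superpolynomially small block success, which postselection
cannot repair efficiently. On the configuration model the bound holds
over every $\Z_q$ and for every cost, and $P^+<1$ throughout
$\beta>\beta_d$ if the cost takes two values.
\end{abstract}

\section{Introduction}

Decoded quantum interferometry (DQI)~\cite{JSW} addresses the
minimization of
$$
 H(z)=\sum_{a=1}^m f\big((Bz)_a+y_a\big),\qquad z\in\Z_q^n,
$$
where $B\in\{0,1\}^{m\times n}$, $y\in\Z_q^m$ is an offset, and
$f:\Z_q\to\mathbb R$ is a cost. Max-XORSAT is the case $q=2$, $f(u)=u$.
We take $B$ to be a random matrix with $k$ ones per row and $D$ ones per
column, for fixed $2\le k<D$, from the configuration model or from
Gallager's ensemble. Rows are called clauses or symbols, and columns are
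called variables.

Fix a finite inverse temperature $\beta\ge0$, and let
$p(u)\propto e^{-\beta f(u)}$ and $\mathsf P=p^{\otimes m}$. To sample
from the Gibbs measure proportional to $e^{-\beta H}$, DQI uses the
product amplitude function $\sqrt{\mathsf P}$. It must then recover a
uniformly random codeword $c\in\mathcal C=\ker B^\top$ from
\begin{equation}\label{eq:state}
 \ket{\psi_c}=\sum_{x\in\Z_q^m}\sqrt{\mathsf P(x)}\,
 e^{2\pi i\,c\cdot x/q}\ket x .
\end{equation}

Augustino et al.~\cite[Main Theorem~1]{ACF} determined how well this can
be done locally. Among all measurements on the ball of radius $2t$
around a typical symbol, belief propagation with quantum messages
(BPQM)~\cite{Ren} is optimal. Its success probability $P_t$ increases to
a limit $P_\infty$, and $P_\infty=1$ exactly when the Gibbs measure on
the infinite tree has no reconstruction. In particular, $P_\infty<1$
above the reconstruction threshold $\beta_d$. The argument needs the
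ball to be a tree, which limits it to $m^{1/2-\Omega(1)}$ qudits.

For Max-XORSAT on the configuration model with $k\ge3$, a measurement on
all $m$ qudits succeeds up to the condensation threshold
$\beta_c\ge\beta_d$~\cite[Main Theorem~2]{ACF}. Many decoders lie
between these extremes. They may use cycles, follow long paths chosen
from earlier outcomes, or address qudits in superposition.

\begin{question}\label{q:one}
How many qudits must a decoder access to estimate a symbol better than
BPQM does?
\end{question}

A constant failure probability is not by itself an obstacle, because DQI
can postselect on success. This setting is left open
in~\cite[Section~8.2]{ACF}.

\begin{question}\label{q:two}
Above $\beta_d$, does the probability of recovering many symbols with
limited access decay exponentially in their number?
\end{question}

\paragraph{Our results.}
We answer both questions for Max-XORSAT on both ensembles, and for
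two-valued costs over every $\Z_q$ on the configuration model, when the
symbols are chosen uniformly at random. At every finite $\beta>\beta_d$,
reliable recovery of one symbol needs $\Omega(m)$ quantum queries. At
all but countably many $\beta$, so does any fixed improvement over BPQM.
With $\delta m$ queries in total, for a small constant $\delta$, the
probability of recovering $s\le\delta m$ symbols is exponentially small
in $s$.

\paragraph{Limitations.}
For costs with more than two values, our bound is nontrivial when
reconstruction survives the deletion of a small fraction of the clauses.
We do not prove that this holds at every $\beta>\beta_d$. For Gallager's
ensemble we treat only $q=2$. We bound access to the qudits, so
efficient decoders that process the whole word before committing to any
symbol are not excluded.

\paragraph{Related work.}
The closest result is~\cite{ACF}. Jordan, Nguyen, and Zhou~\cite{JNZ}
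independently identified the tree threshold of BPQM with $\beta_d$, and
Mandal et al.~\cite{MPRP} proved block decoding below the BPQM
threshold. Anschuetz, Gamarnik, and Lu~\cite{AGL} and Zhou et
al.~\cite{ZSSJ} use overlap gaps and shattering to obstruct stable
algorithms at large $k$. Our proof also passes through a gap property in
the sense of~\cite{Gam}, at fixed degrees. It is guided by the
prediction that reconstruction marks the onset of clustering~\cite{MM}.

Several tools are borrowed. The annealed entropy below is a version of
Bowen's $f$-invariant, and Lemma~\ref{lem:entropy} adapts his splitting,
addition, and Markov theorems~\cite{Bow}. Entropy inequalities for
labelings of random regular graphs are developed in~\cite{BS,BBS}, and
annealed entropy is applied to sparse parity-check codes in~\cite{ABS}.
Proposition~\ref{prop:upper} uses a discrete form of the IMS
localization formula~\cite{CFKS}.

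\section{Overview of results}\label{sec:overview}

\subsection{Main results}

We write $|x|$ for the Hamming weight.

\begin{definition}[Bandwidth]
A measurement $\{E_\sigma\}$ on the $m$ qudits has \emph{bandwidth} at
most $W$ if $\bra xE_\sigma\ket{x'}=0$ whenever $|x-x'|>W$. For
$S\subseteq[m]$, let $\Succ(S,W)$ be the largest probability with which
such a measurement recovers $c_S$ from~\eqref{eq:state}. The measurement
may depend on $B$ and $S$.
\end{definition}

Every measurement on $W$ qudits has bandwidth at most $W$. More
generally, let a \emph{query} swap a workspace qudit with the received
qudit named by an address register, which may be in superposition.
Between queries, allow arbitrary workspace unitaries, even ones
controlled by the basis value $x$ of all the received qudits. At the
end, measure the workspace. Since $T$ queries change at most $T$
coordinates of $x$, the resulting measurement has bandwidth at most
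$2T$.

Let $P^\eps$ be the analogue of $P_\infty$ when every other clause is
deleted independently with probability $\eps$; the formula
is~\eqref{eq:Peps}. Put $P^+=\lim_{\eps\downarrow0}P^\eps$.

\begin{maintheorem}
Fix $q\ge2$, a cost $f$, a finite $\beta\ge0$, and $2\le k<D$. Draw $B$
from the configuration model or, if $q=2$, from either ensemble. For
every $\eta>0$ there is $\delta>0$ such that, with probability $1-o(1)$
over $B$,
$$
 \E_{|S|=s}\,\Succ(S,\delta m)\le(P^++\eta)^s
 \qquad\text{for all }1\le s\le\delta m,
$$
where $S$ is a uniformly random set of $s$ symbols. If $f$ takes two
values, then $P^+<1$ for every $\beta>\beta_d$, and $P^+=P_\infty$ for
all but countably many $\beta$.
\end{maintheorem}

When $P^+=P_\infty$, the base is optimal: BPQM recovers a typical symbol
with probability at least $P_\infty-\eta$ from a constant number of
qudits~\cite[Corollary~5.6]{ACF}. The order of the bandwidth is optimal
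too. For Max-XORSAT on the configuration model with $k\ge3$, the number
of queries needed to recover a random symbol with sufficiently small
constant error is therefore $O(1)$ for $\beta<\beta_d$ and $\Theta(m)$
for $\beta_d<\beta<\beta_c$.

\begin{definition}[Width]
A decoder with output $\hat c\in\Z_q^m$ has \emph{width} $T\ge1$ if, for
every $s\le m$, it can be run as follows. A random choice, independent
of the input, determines a uniformly distributed set $S$ of $s$ symbols.
Given this choice, the measurement with outcome $\hat c_S$ has bandwidth
at most $sT$.
\end{definition}

A decoder that visits the symbols in a uniformly random order, makes at
most $T$ queries per visit, and outputs the estimate recorded at each
visit has width $2T$. Its visits may depend on all earlier outcomes. A
depth-$h$ circuit of two-qudit gates, with any connectivity and any
ancillas, has width $2^h$.

\begin{corollary}[Strong converse]\label{cor:block}
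In the setting of the Main Theorem, suppose that $P^+<1$. There is
$c_1>0$ such that, with probability $1-o(1)$ over $B$, every decoder of
width $T\le c_1m$ has block success at most $e^{-c_1m/T}$.
\end{corollary}

With postselection, the expected number of attempts is the inverse of
the block success~\cite[Section~3.2]{ACF}. It is thus superpolynomial
for $T=o(m/\log m)$.

\begin{corollary}[Approximate optimization]\label{cor:sym}
Consider Max-XORSAT on either ensemble with $2\le k<D$. Replace
$\sqrt{\mathsf P}$ in~\eqref{eq:state} by a normalized amplitude
function $\Phi(x)$ that depends on $x$ only through $|x|$ and is chosen
independently of the offset. With probability $1-o(1)$ over $B$, DQI
with a decoder of width $o(m/\log m)$ and block success $1-o(1)$ has
expected satisfied fraction at most
$\frac12+\frac12\tanh(\beta_d/2)+o(1)$, averaged over the offset.
\end{corollary}

\subsection{Outline of the proof}

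The value $c_S$ is stored in relative phases between patterns $x$ and
$x+Bw+h$, with $h$ supported on $S$. A measurement of small bandwidth
sees these phases only for nearby patterns. We show that nearby typical
patterns produce almost the same belief propagation messages, and that
this relation is transitive. The state can then be dephased between the
equivalence classes at no cost. Each class predicts the coordinates
$x_i$, $i\in S$, and this limits the information available about the
conjugate variables $c_i$ (Section~\ref{sec:decoding}).

For transitivity, we compare two assignments on the infinite tree while
a fraction $\eps$ of the clauses is deleted. Let $d(\eps)$ be the mean
squared distance between their messages, and let $\Sigma(\eps)$ be the
annealed entropy of one family of messages given the other. If both
assignments occur on a random graph, then $\Sigma\ge0$. Deleting clauses
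increases $\Sigma$ at a rate at least proportional to $d$, whereas
$\Sigma=O(d/\log^2(1/d))$. These bounds are incompatible with a small
positive $d$ (Section~\ref{sec:pairs}).

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\unif$ is
the uniform law on $\Z_q$, and $K=\operatorname{im}B=\mathcal C^\perp$.
From now on $H$ denotes entropy. Since $\beta$ is finite,
$p_{\min}=\min_up(u)>0$.

\subsection{Lifts to the tree}

Order the half-edges at each node of the factor graph $G$ cyclically.
Rotations about clauses and about variables give an action of the free
product $\Z_k*\Z_D$ on the edges. This group is the edge set of the
infinite $(k,D)$-regular tree. A labeling of $G$ and a uniformly random
edge therefore define a random labeling of the tree, its \emph{lift},
whose law is translation invariant.

We write $e$ for the root edge, $a$ and $v$ for its clause and variable,
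and $\partial a$, $\partial v$ for their edges. Node labels are copied
to the incident edges. All constructions on the tree commute with
translations. Hence the expectation of an edge quantity equals its
expected average over $\partial a$, and also over $\partial v$.

After a random relabeling of the symbols, Gallager's ensemble consists
of $k$ independent uniform matchings, one for each layer of variables.
There we let $\ell$ record the layers of the edges. In the configuration
model $\ell$ is constant. \emph{All entropies are conditional on
$\ell$.} Conditioning the configuration model on the absence of multiple
edges changes upper bounds on probabilities by a constant factor.

\subsection{The planted process}\label{sec:planted}

On the tree, let $z_v$ be uniform on $\Z_q$, $x_a\sim p$, and $U_a$
uniform on $[0,1]$, all independent. Put $y=x-Bz$. A clause is
\emph{deleted at level $\eps$} if $U_a\le\eps$, and \emph{kept}
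otherwise. The labelings $y^\eps$ and $x^\eps$ have the entries of
deleted clauses replaced by $\bot$.

Starting from $M_e^{\eps,0}=\delta_{z_v}$, define laws on $\Z_q$ by
\begin{equation}\label{eq:bp}
\begin{aligned}
 N_e^{\eps,t}(u)&=\sum_{(u_{e'})}
 p\Big(y_a+u+\sum_{e'\in\partial a\setminus e}u_{e'}\Big)
 \prod_{e'\in\partial a\setminus e}M^{\eps,t-1}_{e'}(u_{e'}),\\
 M_e^{\eps,t}&\propto\prod_{e'\in\partial v\setminus e}N_{e'}^{\eps,t},
\end{aligned}
\end{equation}
except that $N_e^{\eps,t}=\unif$ when $a$ is deleted. For $t\ge1$ all
entries are bounded below, so the recursion is smooth. Each message is
the posterior of $z_v$ given the following data on one side of $e$: the
labels $U$ and $y^\eps$, and the values of $z$ at depth at least $t$.
These $\sigma$-fields decrease in $t$. The messages therefore converge
in $L^2$ to a fixed point $(M^\eps,N^\eps)$ of~\eqref{eq:bp}. We use
three consequences.

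First, given the tail $\sigma$-field
$\bigcap_t\sigma(U,y^\eps,z\text{ at depth}\ge t)$, the assignment $z$
is the tree Markov chain with marginals
\begin{equation}\label{eq:beliefs}
 b_a^\eps\propto p\Big(y_a+\sum_{e'\in\partial a}u_{e'}\Big)
 \prod_{e'\in\partial a}M^\eps_{e'}(u_{e'})\quad(a\text{ kept}),
 \qquad b_v^\eps\propto\prod_{e'\in\partial v}N^\eps_{e'},
\end{equation}
and it is independent across deleted clauses. This is the limit of the
corresponding statement for a finite ball with fixed boundary.

Second, for $\eps<\eps'$, the messages at level $\eps'$ are conditional
expectations of those at level $\eps$. They are also determined by
$(y^{\eps'},N^\eps)$. Indeed, the level-$\eps'$ recursion started from
$N^\eps$ at depth $t$ computes a posterior for a $\sigma$-field between
those defining $N^{\eps'}$ and $N^{\eps',t}$, so it converges to
$N^{\eps'}$.

Third, a \emph{gauge shift} $(y,z)\mapsto(y-Bw,z+w)$ translates every
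message. The \emph{centered} messages, such as $N^\eps_e(z_v+\cdot)$,
depend only on $x^\eps$ on their own branch. Centered messages from
disjoint branches are thus independent.

The law of $y_a$ given the $k$ incoming messages is
$$
 \pi^\eps(h)=\sum_{(u_{e'})}p\Big(h+\sum_{e'\in\partial a}u_{e'}\Big)
 \prod_{e'\in\partial a}M_{e'}^\eps(u_{e'}).
$$
Define
\begin{equation}\label{eq:Peps}
 \Upsilon(\nu)=\frac1q\Big(\sum_h\sqrt{\nu(h)}\Big)^2,
 \qquad P^\eps=\E\,\Upsilon(\pi^\eps).
\end{equation}
By~\cite[Proposition~4.3 and Theorem~4.6]{ACF}, the same expression with
the messages $M^{0,t}$ equals $P_t$, so $P^0=P_\infty$. The function
$\Upsilon$ is concave. Hence $P^\eps$ is nondecreasing in $\eps$, and
using $M^{\eps,t}$ in place of $M^\eps$ gives a value at most $P^\eps$.

\subsection{Annealed entropy}\label{sec:entropy}

To \emph{cut} a clause is to replace it by $k$ nodes of degree one.
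Uncut clauses and these new nodes are called \emph{factors}. In a cut
tree, $a$ is the factor of $e$, and $|a|\in\{1,k\}$ is its degree. Fix
an invariant $\sigma$-field $\mathcal H$ that determines $\ell$ and the
set of cut clauses. For a finite-valued edge labeling $\gamma$, put
$$
 F(\gamma)=\E\Big[\frac{H(\gamma_{\partial a})}{|a|}
 +\frac{H(\gamma_{\partial v})}D-H(\gamma_e)\Big],
$$
where the entropies are those of the conditional laws given
$\mathcal H$. Let $\gamma^{(R)}$ result from $R$ \emph{splittings},
which alternately replace every $\gamma_e$ by $\gamma_{\partial v}$ and
by $\gamma_{\partial a}$. As $R$ grows, $\gamma_e^{(R)}$ reveals
$\gamma$ on the whole component of $e$. Set
$F^*(\gamma)=\inf_RF(\gamma^{(R)})$.

In $F(\xi\mid\gamma)$ and $F^*(\xi\mid\gamma)$ we also condition on
$\gamma$ on the component. A labeling is \emph{Markov} if, given its
value at any edge, its values on the two sides of that edge are
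independent.

\begin{lemma}[Entropy rules]\label{lem:entropy}
Let $\gamma$ and $\xi$ be finite-valued labelings.
\begin{enumerate}
\item $F(\gamma,\xi)-F(\gamma)$ is at most each of
$\E[H(\xi_{\partial a}\mid\gamma_{\partial a})/|a|]$ and
$\E H(\xi_{\partial v}\mid\gamma_{\partial v})/D$.
\item $F^*(\gamma,\xi)=F^*(\gamma)+F^*(\xi\mid\gamma)$. In particular,
$F^*(\gamma,\xi)=F^*(\gamma)$ if $\xi$ is determined by $\mathcal H$ and
by $\gamma$ on the component.
\item $F^*(\xi\mid\gamma)\le F(\xi\mid\gamma)$, with equality if $\xi$
is conditionally Markov.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference in part~1 is the sum of the two stated quantities minus
$\E H(\xi_e\mid\gamma_e)$. By subadditivity, each of the two is at most
$\E H(\xi_e\mid\gamma_e)$.

Part~1 shows that $F(\gamma^{(R)},\xi^{(t)})$ is nonincreasing in both
$R$ and $t$, so its iterated limit is $F^*(\gamma,\xi)$. By martingale
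convergence, its limit in $R$ is $F^*(\gamma)+F(\xi^{(t)}\mid\gamma)$.
This proves part~2.

The inequality in part~3 holds by definition. For a Markov labeling, the
data added by a splitting lie in different branches, so the
subadditivity step is an equality. The split labeling is again Markov.
\end{proof}

\begin{lemma}[Counting labelings]\label{lem:count}
Fix a finite alphabet. The expected number of edge labelings of $G$
whose lift has prescribed laws on $\partial a$ and $\partial v$, jointly
with $\ell$, is at most $m^{O(1)}e^{mkF}$. Here $F$ is evaluated on
these laws, with no cuts and $\mathcal H=\sigma(\ell)$.
\end{lemma}

\begin{proof}
Up to polynomial factors, there are at most $e^{mH(\gamma_{\partial a})}$
labelings of the clause half-edges and at most
$e^{nH(\gamma_{\partial v})}$ labelings of the variable half-edges. The
random matching respects the labels with probability at most
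$m^{O(1)}e^{-mkH(\gamma_e)}$. Finally, $n=mk/D$.
\end{proof}

\begin{lemma}[Light vectors of $K$]\label{lem:light}
For every $\delta'>0$ there is $\delta>0$ such that, with probability
$1-o(1)$, every vector of $K$ of weight at most $2\delta m$ equals $Bw$
for some $w$ with $|w|\le\delta'n$.
\end{lemma}

\begin{proof}
Label edges by $w_v$. Under a law for which the labels on $\partial a$
sum to zero, any one of them is determined by the others. Then
$H(w_{\partial a})\le(k-1)H(w_v)$, and so $F\le(1/D-1/k)H(w_v)$. As
$k<D$, such a law with $F\ge0$ makes $w$ constant on each layer, with
constants that define an element of $\ker B$.

By Lemma~\ref{lem:count}, with high probability every $w$ has
$F\ge-\delta$. For small $\delta$, compactness shows that every $w$ with
$|Bw|\le2\delta m$ agrees with such a kernel element outside $\delta'n$
variables. Subtract that element.
\end{proof}

\section{Stability of the tree messages}\label{sec:stable}

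\subsection{A stable interval of deletion levels}

Annealed entropy is defined for finite-valued labelings, while messages
are real vectors. We therefore look for levels at which rounded messages
determine the exact ones. For $\lambda\in\Z_q$, let
$\kappa_\lambda(\eps)=\E|\widehat{M_e^\eps}(\lambda)|^2$, where the hat
denotes the Fourier transform. This is nonincreasing in $\eps$.

\begin{lemma}[Stable interval]\label{lem:stable}
There are arbitrarily small $\be>0$ for which the following hold on some
interval $I=[\eps_1,\be]$ with $0<\eps_1<\be$.
\begin{enumerate}
\item Each $\kappa_\lambda$ vanishes on $I$ or is bounded away from zero
on $I$.
\item Along a sequence of depths, the level-$\eps$ recursion started
from $N^\be$ converges to $N^\eps$ in $L^2$, uniformly in $\eps\in I$.
\item There is a finite-valued function $A_e$ of $N_e^\be$ such that,
for all $\eps\in I$, the labels $(A,y^\eps)$ determine $N^\eps$ on each
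component of the tree with the level-$\eps$ deleted clauses cut.
\item $\E\|N_e^\eps-N_e^{\eps'}\|^2=O(|\eps-\eps'|)$ for
$\eps,\eps'\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $Q(\eps)=\E\|N^\eps_e\|^2$ satisfies
$Q(\eps)-Q(\eps')=\E\|N_e^\eps-N_e^{\eps'}\|^2$ for $\eps<\eps'$. It is
monotone, hence differentiable almost everywhere. Let $\be$ be a point
of differentiability that differs from each of the numbers
$\sup\{\eps:\kappa_\lambda(\eps)>0\}$. Part~1 then holds if $I$ is short
enough.

Let $\mathcal V$ be the real span of the Fourier modes $\lambda\ne0$
with $\hat p(\lambda)\kappa_\lambda(\be)\ne0$. For $\eps\in I$, the
vector $N_e^\eps-\unif$ lies in $\mathcal V$. Its support spans
$\mathcal V$, because its law is translation invariant. The centered
message has density $qN(0)$ with respect to this law, so it has the same
support.

\emph{The influence of one input.}
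Let $j$ be an edge $r$ levels below $e$. As a function of the input
$\nu$ at $j$, the root message is
$\Psi_j(\nu)=\Lambda_j\nu/\langle\mathbf1,\Lambda_j\nu\rangle$. Here
$\Lambda_j$ is a nonnegative matrix that depends on the other inputs and
on the top $r$ levels, normalized by
$\langle\mathbf1,\Lambda_j\unif\rangle=1$. On $\mathcal V$, define
$J_j\nu=\Lambda_j\nu-\langle\mathbf1,\Lambda_j\nu\rangle\Lambda_j\unif$.
Then
$$
 \Psi_j(\nu)-\Psi_j(\unif)
 =\frac{J_j(\nu-\unif)}{\langle\mathbf1,\Lambda_j\nu\rangle}.
$$
The denominator lies in $[qp_{\min},q]$ for inputs with entries at least
$p_{\min}$. Hence $\Psi_j$ is $O(\|J_j\|)$-Lipschitz on such inputs in
$\unif+\mathcal V$. After centering, $J_j$ is independent of the input
at $j$. At level $\be$ this gives
$$
 \E\|\Psi_j(N_j^\be)-\Psi_j(\unif)\|^2=\Omega\big(\E\|J_j\|^2\big).
$$
Neither implied constant depends on $r$.

\emph{The influences are summable.}
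Let $\iota_r=\sum_j\E\|J_j\|^2$, summed over depth $r$, with exact
inputs at level $\be$. Raise the level to $\be+h$ in the top $R$ levels
only. The mean squared change of the root message is
$$
 \frac h{1-\be}\sum_{j\text{ at depth}<R}
 \E\|\Psi_j(N_j^\be)-\Psi_j(\unif)\|^2+O_R(h^2).
$$
By nesting of conditional expectations, it is at most
$Q(\be)-Q(\be+h)$. Letting $h\to0$ and then $R\to\infty$ gives
$\sum_r\iota_r<\infty$.

\emph{Contraction.}
A \emph{coarsening} $\widetilde N$ of $N^\eps_e$ is the posterior of
$z_v$ given a gauge-invariant sub-$\sigma$-field of the one defining
$N_e^\eps$. Let $T\widetilde N$ be the output of $r$ levels of the
level-$\eps$ recursion with coarsened inputs. It is again a coarsening.
Replace the coarsened inputs by exact ones, one at a time. The root
messages form a martingale, so its increments are orthogonal and
$$
 \E\|N^\eps_e-T\widetilde N\|^2
 \le O(1)\Big(\sum_j\E\|J_j\|^2\Big)\,\E\|N^\eps_e-\widetilde N\|^2 ,
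$$
where $J_j$ is now evaluated on the mixed inputs. For fixed $r$, bounded
convergence shows that the sum tends to $\iota_r$ as $\eps\to\be$ and
$\E\|N^\eps_e-\widetilde N\|^2\to0$. Fix $r$ with $\iota_r$ small. If
$I$ is short enough, then $T$ at least halves every sufficiently small
mean squared error, uniformly in $\eps\in I$.

Iterating from $\widetilde N=N_e^\be$ proves part~2. For part~3, let
$A_e$ round each coordinate of $N_e^\be$ to a fine grid, and iterate
from $\widetilde N=\E[N_e^\be\mid A_e]$. For part~4, take $\eps<\eps'$
and $\widetilde N=N_e^{\eps'}$. By orthogonality,
$$
 \E\|N_e^\eps-\widetilde N\|^2
 =\E\|N_e^\eps-T\widetilde N\|^2+\E\|T\widetilde N-\widetilde N\|^2 .
$$
The first term on the right is at most half of the left side. The second
is $O(\eps'-\eps)$, because $T\widetilde N=\widetilde N$ unless some
$U_{a'}$ in the top $r$ levels lies in $(\eps,\eps']$.
\end{proof}

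Fix $\be$, $I$, and $A$ as in the lemma, and put
$\eps_2=(\eps_1+\be)/2$. Through Section~\ref{sec:pairs}, implied
constants may depend on these choices and on $k,D,p$, but not on $\eps$.

\subsection{The Bethe functional}

Write $F_\eps$ and $F_\eps^*$ for the entropies with
$\mathcal H=\sigma(\ell,U)$ and with the level-$\eps$ deleted clauses
cut. For a factor of degree one, put $b_a^\eps=b_v^\eps=M_e^\eps$. A
random family $b=(b_a,b_v)$ of laws is \emph{consistent} if every $b_a$
has the marginals $b_v$. Define
\begin{align*}
 \mathsf S_\eps(b)&=\E\big[H(b_a)/|a|-(1-1/D)H(b_v)\big],\\
 \mathsf E_\eps(b)&=\tfrac1k\,\E\Big[\mathbf1_{a\text{ kept}}
 \sum_u b_a(u)\log p\Big(y_a+\sum_{e'}u_{e'}\Big)\Big],\\
 \Delta_\eps(b)&=\E\big[\KL(b_a\|b_a^\eps)/|a|
 -(1-1/D)\KL(b_v\|b_v^\eps)\big].
\end{align*}
Let $Z_a$ and $Z_v$ be the normalizing sums in~\eqref{eq:beliefs}, and
let $Z_e=\langle M_e^\eps,N_e^\eps\rangle$. Expand the relative
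entropies using~\eqref{eq:beliefs} and $b_v^\eps=M_e^\eps N_e^\eps/Z_e$.
By consistency the logarithms of the messages cancel, which leaves
\begin{equation}\label{eq:bethe}
 \mathsf S_\eps(b)+\mathsf E_\eps(b)=\mathcal B_\eps-\Delta_\eps(b),
 \qquad
 \mathcal B_\eps=\tfrac{1-\eps}k\E\log Z_a+\tfrac1D\E\log Z_v-\E\log Z_e .
\end{equation}

\begin{lemma}\label{lem:single}
For $\eps\in I$, we have
$F_\eps^*(A,y^\eps)=\frac1D\log q-\mathcal B_\eps$. If also
$\eps-h\in I$ with $h>0$, then
$$
 F^*_{\eps-h}(A,y^{\eps-h})-F^*_\eps(A,y^\eps)
 =\tfrac hk\,H(y_a\mid M^\eps_{\partial a})+O(h^2).
$$
\end{lemma}

\begin{proof}
The labeling $(y^\eps,z)$ is Markov and determines $A$. Given
$(A,y^\eps)$, the assignment $z$ is Markov with marginals $b^\eps$.
Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:single}
 \tfrac{1-\eps}kH(p)+\tfrac1D\log q=F_\eps^*(y^\eps,z)
 =F_\eps^*(A,y^\eps)+\mathsf S_\eps(b^\eps).
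\end{equation}
Since $\mathsf E_\eps(b^\eps)=-\frac{1-\eps}kH(p)$, the first claim
follows from~\eqref{eq:bethe}.

The expectations in $\mathcal B_\eps$ are integrals of smooth functions
against products of the laws of the centered messages. For smooth
$\phi$, we have $\E\phi(M(z_v+\cdot))=\E\sum_uM(u)\phi(M(u+\cdot))$, and
likewise for $N$. The martingale property and
Lemma~\ref{lem:stable}(4) show that this changes by $O(h\|\phi\|_{C^2})$
between the two levels. Expand $\mathcal B_{\eps-h}$ in the differences
of the laws. Terms with two or more differences are then $O(h^2)$.

The terms with one difference vanish. Indeed, by~\eqref{eq:bp}, the
expectation of $(1-\eps)\log Z_a-\log Z_e$ given the centered $M_e^\eps$
is constant. So is the expectation of $\log Z_v-\log Z_e$ given the
centered $N_e^\eps$. Only the explicit factor $1-\eps$ contributes at
first order, and $\E\log Z_a=-H(y_a\mid M^\eps_{\partial a})$.
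\end{proof}

\section{Pairs of planted assignments}\label{sec:pairs}

A \emph{pair} is an invariant process $(\ell,x,w)$, with
$w_v\in\Z_q$, such that each of $x$ and $x+Bw$ is i.i.d.\ with law $p$
and independent of $\ell$. Add independent $z$ and $U$, and put
$y=x-Bz$ and $z'=z+w$. Both $(y,z,U)$ and $(y,z',U)$ are planted
processes. A prime marks objects computed from the second. Define
$$
 d(\eps)=\E\|M_e^\eps-M_e'^\eps\|^2,\qquad
 \Sigma(\eps)=F_\eps^*(A',A,y^\eps)-F_\eps^*(A,y^\eps).
$$
The function $d$ is continuous on $I$ by Lemma~\ref{lem:stable}(4).
Constants in this section do not depend on the pair.

\begin{theorem}[Rigidity]\label{thm:rigid}
There is $g>0$ such that every pair with $\Sigma(\eps_1)\ge0$ satisfies
$d(\be)=0$ or $d(\be)\ge g^2$.
\end{theorem}

\subsection{Deleting clauses increases the entropy}

\begin{proposition}\label{prop:lower}
If $\Sigma(\eps_1)\ge0$ and $\sup_Id$ is small enough, then
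$\Sigma(\eps)=\Omega\big(\int_{\eps_1}^\eps d\big)$ for $\eps\in I$.
\end{proposition}

\begin{proof}
Let $\gamma=(A',A,y^\eps)^{(R)}$, with the splittings made at level
$\eps$. At level $\eps-h$, the labelings $(\gamma,y^{\eps-h})$ and
$(A',A,y^{\eps-h})$ determine each other. A fraction $h$ of the clauses
is restored, so Lemma~\ref{lem:entropy} gives
$$
 F_{\eps-h}^*(A',A,y^{\eps-h})\le F_\eps(\gamma)
 +\frac hk\,\E\Big[H(y_a\mid\gamma_{\partial a})
 +H(\gamma_{\partial a})-\sum_{e'\in\partial a}H(\gamma_{e'})\Big].
$$
In the last term, $a$ is a whole clause conditioned to be restored. This
conditioning does not affect $y_a$ or the incoming messages, because $U$
is independent of $(y,z,z')$.

Let $R\to\infty$ and omit the superscript $\eps$. In the limit,
$\gamma_{e'}$ determines $(M_{e'},M'_{e'})$. Let $\mathcal I$ be the
relative entropy, given $\ell$, between the joint law of these $k$ pairs
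and the product of their laws. Conditioning also on $U$ can only
increase it, by joint convexity, since the pairs use disjoint
coordinates of $U$. With Lemma~\ref{lem:single} we obtain
\begin{equation}\label{eq:increment}
 \Sigma(\eps)\ge\Sigma(\eps-h)+\frac hk
 \Big[H(y_a\mid M_{\partial a})
 -H(y_a\mid M_{\partial a},M'_{\partial a})+\mathcal I\Big]-O(h^2).
\end{equation}

Let $\nu$ be the law of $y_a$ given $\ell$ and both families of
messages. The entropy difference in~\eqref{eq:increment} equals
$\E\KL(\nu\|\pi)$. It also equals $\E\KL(\nu\|\pi')$, because the two
planted processes have the same law. By Pinsker's inequality it is at
least $\E X$, where $X=\frac18\|\pi-\pi'\|_1^2\le\frac12$. Write
$\E_\otimes$ for expectation under the product law. The variational
formula for relative entropy gives
$$
 \E X+\mathcal I\ge-\log\E_\otimes e^{-X}\ge\tfrac12\E_\otimes X .
$$

It remains to show that $\E_\otimes X=\Omega(d)$. For a mode with
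$\kappa_\lambda>0$, put
$\zeta_{e'}=\kappa_\lambda^{-1}\E[\widehat M_{e'}(\lambda)
\overline{\widehat M'_{e'}(\lambda)}\mid\ell]$. Then $|\zeta_{e'}|\le1$
and, given $\ell$,
\begin{align*}
 \E|\widehat M_{e'}(\lambda)-\widehat M'_{e'}(\lambda)|^2
 &=2\kappa_\lambda(1-\operatorname{Re}\zeta_{e'}),\\
 \E_\otimes\Big|\prod_{e'}\widehat M_{e'}(\lambda)
 -\prod_{e'}\widehat M'_{e'}(\lambda)\Big|^2
 &=2\kappa_\lambda^k\Big(1-\operatorname{Re}\prod_{e'}\zeta_{e'}\Big).
\end{align*}
For small $d$, all $\zeta_{e'}$ are close to one. They are equal in the
configuration model, and they are real when $q=2$. In either case,
$\operatorname{Re}\prod_{e'}\zeta_{e'}\le\operatorname{Re}\zeta_e$. By
Parseval's identity and Lemma~\ref{lem:stable}(1),
$$
 \E_\otimes X=\Omega\Big(\sum_{\lambda:\,\hat p(\lambda)\ne0}
 \E|\widehat M_e(\lambda)-\widehat M_e'(\lambda)|^2\Big).
$$
The messages $N$ are Lipschitz functions of these modes, and the
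messages $M$ are Lipschitz functions of the messages $N$. The right side
is therefore $\Omega(d)$. Sum~\eqref{eq:increment} over a partition of
$[\eps_1,\eps]$ and let its mesh tend to zero.
\end{proof}

\subsection{Sparse perturbations of the marginals}

For the upper bound on $\Sigma$ we linearize in $M'-M$, which is not
valid at the rare places where this difference is large. The next lemma
controls these places. It uses the small-set expansion consequence of
hypercontractivity~\cite[Chapter~10]{OD}. On a product of finite
probability spaces with atoms of mass at least $\mu>0$, let $T_\theta$
resample each coordinate independently with probability
$\theta\ge\theta_0>0$. Then every event $\mathcal E$ satisfies
\begin{equation}\label{eq:sse}
 \E[\mathbf1_{\mathcal E}\,T_\theta\mathbf1_{\mathcal E}]
 \le\Pr[\mathcal E]^{1+c_0},\qquad c_0=c_0(\mu,\theta_0)>0 .
\end{equation}

\begin{lemma}\label{lem:sparse}
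Let $\eps\in[\eps_1,\eps_2]$, and let $b$ be a consistent family
determined by $(\ell,y^\eps,N^\eps)$. Suppose that $b_v=b_v^\eps$
outside an event $\mathcal E$ determined by $(\ell,x^\eps)$. Then
$\Delta_\eps(b)\ge-O(\Pr[\mathcal E]^{1+c_0})$ for a constant $c_0>0$.
\end{lemma}

\begin{proof}
Use the uncut tree with $\mathcal H=\sigma(\ell,y^\be,N^\be)$. Given the
planted process, draw $\xi$ from the Markov chain with marginals $b$,
independently across the clauses deleted at level $\eps$. Let $b^\flat$
be the marginals of $\xi$ given $\mathcal H$, viewed as a consistent
family at level $\be$.

By Lemma~\ref{lem:stable}(2), $\mathcal H$ and $y^\eps$ determine $b$.
Lemma~\ref{lem:entropy} therefore gives
\begin{align*}
 F^*(y^\eps)+\mathsf S_\eps(b)=F^*(y^\eps,\xi)
 &\le F(\xi)+\tfrac1k\E H(y_a^\eps\mid\xi_{\partial a})\\
 &\le\mathsf S_\be(b^\flat)+h_0
 -\big(\mathsf E_\eps(b)-\mathsf E_\be(b^\flat)\big),
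\end{align*}
where $h_0=\frac1kH(\mathbf1_{U_a\le\eps}\mid\mathbf1_{U_a\le\be})$. The
last step uses subadditivity at the clauses deleted at level $\be$. It
also bounds the entropy of a newly revealed $y_a$ by its cross-entropy
against $p(\cdot+\sum_{e'\in\partial a}\xi_{e'})$.

For $b=b^\eps$ we may take $\xi=z$. Then $(y^\eps,z)$ is Markov given
$\mathcal H$, we have $b^\flat=b^\be$, and every step is an equality.
Subtracting this case and using~\eqref{eq:bethe},
$$
 \Delta_\eps(b)\ge\Delta_\be(b^\flat)
 \ge-\E\KL(b_v^\flat\|b_v^\be)
 \ge-O\big(\E\Pr[\mathcal E\mid\mathcal H]^2\big),
$$
because $b_v^\flat-b_v^\be=\E[b_v-b_v^\eps\mid\mathcal H]$.

The labeling $x^\be$ arises from $x^\eps$ by erasing each coordinate
independently with probability
$\theta=(\be-\eps)/(1-\eps)\ge\be-\eps_2$. Thus $\mathcal H$ is
determined by $\ell$, $z$, the erased set, and the unerased coordinates
of $x^\eps$. It follows that
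$\E\Pr[\mathcal E\mid\mathcal H]^2\le
\E[\mathbf1_{\mathcal E}T_\theta\mathbf1_{\mathcal E}]$.
Apply~\eqref{eq:sse} for each of the at most $k$ values of $\ell$.
\end{proof}

\subsection{Nearby fixed points have small entropy}

\begin{proposition}\label{prop:upper}
If $\eps\in[\eps_1,\eps_2]$ and $d=d(\eps)>0$ is small enough, then
$\Sigma(\eps)\le O\big(d/\log^2(1/d)\big)$.
\end{proposition}

\begin{proof}
Omit the superscript $\eps$ on messages and marginals. Let $\mathcal G$
be generated by $\ell$, $U$, and the labels $(A,y^\eps)$ on the
component. Put $\bar b=\E[b'\mid\mathcal G]$.

\emph{Step 1: reduction to the Bethe functional.}
Given the pair, draw $\xi$ from the Markov chain with marginals $b'$.
Then $(U,y^\eps,N',\xi)$ has the law of $(U,y^\eps,N',z')$, so
$(U,y^\eps,\xi)$ determines $A'$. By Lemma~\ref{lem:entropy},
$$
 F_\eps^*(A',A,y^\eps)+\mathsf S_\eps(b')=F_\eps^*(A,y^\eps,\xi)
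 \le F_\eps^*(A,y^\eps)+\mathsf S_\eps(\bar b).
$$
We have $\mathsf E_\eps(\bar b)=\mathsf E_\eps(b')$. Also
$\mathsf S_\eps(b')+\mathsf E_\eps(b')=\mathcal B_\eps$, since the
primed process is planted. Now~\eqref{eq:bethe} gives
$\Sigma(\eps)\le-\Delta_\eps(\bar b)$.

\emph{Step 2: linearization.}
Put $u=\bar b-b$ and
$$
 \rho_e=\E\big[\|M_e'-M_e\|^2\mid\mathcal G\big],\qquad
 L_e=\E\big[\log(M_e'/M_e)\mid\mathcal G\big].
$$
Let $\rho_a$ and $\rho_v$ be the sums of $\rho$ over $\partial a$ and
$\partial v$. Then $\E\rho_e=d$, $\|u_a\|^2=O(\rho_a)$, and
$\|u_v\|^2=O(\rho_v)$. These objects are determined by
$(\ell,y^\eps,N)$, because $U$ is independent of $(y,z,z')$. Moreover,
$\rho_e$ is invariant under finitely supported gauge shifts. By the
zero--one law for $z$, it is determined by $(\ell,x^\eps)$.

We have $b_a'/b_a\propto\prod_{e'\in\partial a}M'_{e'}/M_{e'}$ and
$(b_v'/b_v)^{D-1}\propto\prod_{e'\in\partial v}M'_{e'}/M_{e'}$. Taylor
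expansion, followed by conditional expectation, gives
\begin{equation}\label{eq:linear}
 \frac{u_a}{b_a}=\sum_{e'\in\partial a}L_{e'}+\text{const}+O(\rho_a),
 \qquad
 (D-1)\frac{u_v}{b_v}=\sum_{e'\in\partial v}L_{e'}+\text{const}+O(\rho_v).
\end{equation}
For consistent families $u',u''$ of signed measures of total mass zero,
define the symmetric form
$$
 \mathcal Q(u',u'')=\E\big[\langle u_a',u_a''/b_a\rangle/|a|
 -(1-1/D)\langle u_v',u_v''/b_v\rangle\big].
$$
Insert~\eqref{eq:linear} into $\mathcal Q(u',u)$. The constants drop
out, and the two terms containing $L$ both equal
$\E\langle u_v',L_e\rangle$, so they cancel. Hence
\begin{equation}\label{eq:harmonic}
 |\mathcal Q(u',u)|=O(d\,\sup\|u'\|).
\end{equation}

\emph{Step 3: localization.}
Let $\tau=d^\vartheta$ and
$r=\lfloor\vartheta\log(1/d)/\log(kD)\rfloor$, where $\vartheta>0$
satisfies $(1-2\vartheta)(1+c_0)>1$. Call a variable \emph{bad} if one
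of its factors has an edge with $\rho_{e'}>\tau$. Call a factor bad if
all its variables are bad. At every node that is not bad,
$\|u\|=O(\sqrt\tau)$. Let
$$
 \chi_v=\min\{1,\operatorname{dist}(v,\text{bad variables})/r\},
$$
where the distance counts clauses in the uncut tree.

For a function $\phi$ on the variables, let $\phi_a$ be its average over
the variables of $a$, and define
$$
 u_v^\phi=\phi_vu_v,\qquad
 u_a^\phi=\phi_au_a+\sum_{v'\in a}(\phi_{v'}-\phi_a)\,u_{v'}\otimes\unif ,
$$
where $\unif$ fills the other coordinates. This family is consistent and
linear in $\phi$. The families $u^\chi$ and $u^{\chi^2}$ vanish at bad
nodes and are $O(\sqrt\tau)$ everywhere. In particular, for small $d$,
the family $\tilde b=b+u-u^\chi$ consists of probability laws.

The families $\tilde b$ and $\bar b$ agree at bad nodes. At the other
nodes, expand the relative entropies to second order. This gives
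\begin{equation}\label{eq:expand}
 \Delta_\eps(\bar b)-\Delta_\eps(\tilde b)
 =\mathcal Q(u^\chi,u)-\tfrac12\mathcal Q(u^\chi,u^\chi)+O(\sqrt\tau\,d).
\end{equation}
Write $u_a^\chi=\chi_au_a+s_a$. Since $\chi$ varies by at most $1/r$ on
a factor,
$$
 \|s_a\|=O(\|u_a\|/r),\qquad
 u_a^{\chi^2}=\chi_a^2u_a+2\chi_as_a+O(\|u_a\|/r^2).
$$
The terms of order $1/r$ therefore agree in $\mathcal Q(u^\chi,u^\chi)$
and $\mathcal Q(u^{\chi^2},u)$, and the variable terms agree exactly.
The two quantities differ by $O(d/r^2)$. By~\eqref{eq:harmonic}, the
right side of~\eqref{eq:expand} is $O(\sqrt\tau\,d+d/r^2)$.

Finally, $\tilde b_v=b_v$ unless $\chi_v<1$. This event is determined by
$(\ell,x^\eps)$, and by Markov's inequality its probability is
$O((kD)^rd/\tau)=O(d^{1-2\vartheta})$. Lemma~\ref{lem:sparse} yields
$$
 \Sigma(\eps)\le-\Delta_\eps(\bar b)
 \le O\big(d^{(1-2\vartheta)(1+c_0)}+d^{1+\vartheta/2}+d/r^2\big)
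 =O\big(d/\log^2(1/d)\big).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose that $d(\be)>0$. Then $d>0$ throughout $I$, because the messages
at any level in $I$ determine those at level $\be$. By
Lemma~\ref{lem:stable}(2) and the Lipschitz continuity of finitely many
levels of~\eqref{eq:bp}, $\sup_Id\to0$ as $d(\be)\to0$, uniformly over
pairs.

For small $d(\be)$, both propositions therefore apply. The function
$Y(\eps)=\int_{\eps_1}^\eps d$ is positive and small on
$(\eps_1,\eps_2]$, and $Y=O(d/\log^2(1/d))$ there. Treating the cases
$d\le\sqrt Y$ and $d>\sqrt Y$ separately, we get
$$
 Y'=d=\Omega\big(Y\log^2(1/Y)\big),\qquad\text{that is,}\qquad
 \Big(\frac1{\log(1/Y)}\Big)'=\Omega(1).
$$
Hence $1/\log(1/Y(\eps_2))=\Omega(\eps_2-\eps_1)$. This bounds
$Y(\eps_2)$ below by a positive constant, which is impossible when
$d(\be)$ is small enough.
\end{proof}

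\section{Decoding random instances}\label{sec:decoding}

\subsection{From the tree to the random graph}

Call $x\in\Z_q^m$ \emph{$R$-typical} if, within distance $R$ of the
root, the lift of $(\ell,x)$ is $1/R$-close in total variation to the
law under which $x$ is i.i.d.\ $p$ and independent of $\ell$. By bounded
differences, $x\sim\mathsf P$ is $R$-typical with probability
$1-e^{-\Omega(m)}$ over $(G,x)$.

For $w\in\Z_q^n$, let $M_e^t(x,w)$ be the message $M_e^{\be,t}$ computed
on the lift with offset $x$ and assignment $w$, using independent $U$ on
the tree. Define
$$
 \mathfrak d_t(x,w)=\big(\E\|M_e^t(x,0)-M_e^t(x,w)\|^2\big)^{1/2},
$$
where the expectation is over the root and $U$. Gauge invariance gives
\begin{equation}\label{eq:metric}
 \mathfrak d_t(x+Bw,-w)=\mathfrak d_t(x,w),\qquad
 \mathfrak d_t(x,w+w')\le\mathfrak d_t(x,w)+\mathfrak d_t(x+Bw,w').
\end{equation}

\begin{proposition}[Gap]\label{prop:gap}
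Let $0<\eta'<g/4$, and let $t\ge1$ satisfy
$\E\|M_e^{\be,t}-M_e^\be\|^2\le\eta'^2/16$. There is $R$ such that, with
probability $1-e^{-\Omega(m)}$ over $G$ and $x\sim\mathsf P$, no $w$ for
which $x+Bw$ is $R$-typical has $\mathfrak d_t(x,w)\in[\eta',g/2]$.
\end{proposition}

\begin{proof}
Suppose not. Then, for every $R$, there are arbitrarily large $m$ for
which such a $w=w(G,x)$ exists with probability at least $e^{-m/R}$. We
construct a pair that contradicts Theorem~\ref{thm:rigid}.

\emph{Resampling the first assignment.}
On $G$, draw independent $z$ and $U$. Put $y=x-Bz$, $z'=z+w$, and
$\omega_a=(\mathbf1_{U_a\le\eps_1},\mathbf1_{U_a\le\be})$. Obtain $z^j$
from $z$ by $j$ rounds of the following dynamics. Mark each variable
with probability $\frac12$. Resample each marked variable that shares no
clause with another marked variable, using its planted conditional law
given $y^{\eps_1}$ and the remaining variables. The law of
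$(G,\omega,y^{\eps_1},z^j)$ does not depend on $j$.

Given $G$, the probability of the labeling $(\omega,y^{\eps_1},z^j)$ is
determined by its laws on $\partial a$ and $\partial v$. Its logarithm,
divided by $mk$, concentrates exponentially at $-h_1$, where
$$
 h_1=\tfrac1kH(\omega_a)+\tfrac{1-\eps_1}kH(p)+\tfrac1D\log q .
$$
Fix $j$, a finite alphabet, and a tolerance. By Lemma~\ref{lem:count},
with probability $1-e^{-\Omega(m)}$, every labeling $\gamma$ over this
alphabet satisfies, up to the tolerance,
\begin{equation}\label{eq:typical}
 F(\omega,y^{\eps_1},z^j,\gamma)\ge h_1 .
\end{equation}

Three further properties hold with probability $1-e^{-\Omega(m)}$ by
bounded differences, for each fixed radius and tolerance: $x$ is
typical, few edges are close to a short cycle, and the local statistics
of the added randomness are close to their means given $(G,x,w)$. For
large $R$, an event of probability $e^{-m/R}$ is not contained in
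finitely many of these exceptional events. A diagonal argument thus
gives a sequence of outcomes whose lifts converge to a pair. On this
pair, \eqref{eq:typical} holds for every $j$ and every finite-valued
local function $\gamma$ of $(\omega,y^{\eps_1},z^j,z')$. By the choice
of $t$,
\begin{equation}\label{eq:annulus}
 \eta'/2\le\sqrt{d(\be)}\le g/2+\eta'/2<g .
\end{equation}

\emph{The limit of many rounds.}
On the tree, one round acts on $L^2(\ell,U,y^{\eps_1},z)$ as an average
of orthogonal projections. Its powers converge strongly to the
projection onto their common fixed space. Every variable is resampled
with positive probability, so this space consists of the
tail-measurable functions. Hence $(\omega,y^{\eps_1},z^j,z')$ converges
in law to $(\omega,y^{\eps_1},\tilde z,z')$, where, given the pair,
$\tilde z$ is the Markov chain with marginals $b^{\eps_1}$.
Inequality~\eqref{eq:typical} passes to $\tilde z$. By approximation it
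holds for all finite-valued measurable functions $\gamma$ of this
process.

On the uncut tree we conclude that
$F^*(\omega,y^{\eps_1},\tilde z,A')\ge h_1$. Subtract
$F^*(\omega)=H(\omega_a)/k$ using Lemma~\ref{lem:entropy}(2). Given
$\omega$, the remainder is at most $F$ of any labeling obtained from
$(y^{\eps_1},\tilde z,A')$ by splittings at level $\eps_1$. Cutting
clauses can only increase $F$, by subadditivity, and the rest of $U$ is
independent of these labels. Thus
$$
 F_{\eps_1}^*(y^{\eps_1},\tilde z,A')
 \ge\tfrac{1-\eps_1}kH(p)+\tfrac1D\log q .
$$
The labels $(y^{\eps_1},\tilde z)$ determine $A$, so the left side
equals $F^*_{\eps_1}(A',A,y^{\eps_1})+\mathsf S_{\eps_1}(b^{\eps_1})$.
Comparison with~\eqref{eq:single} gives $\Sigma(\eps_1)\ge0$. Together
with~\eqref{eq:annulus}, this contradicts Theorem~\ref{thm:rigid}.
\end{proof}

\subsection{Proof of the Main Theorem}

Choose $\be$ in Lemma~\ref{lem:stable} with $P^\be\le P^++\eta/4$. The
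other parameters are chosen in the following order: a large exponent
$\mu>2$, a small $\eta'<g/4$, then $t$ and a sufficiently large $R$ as
in Proposition~\ref{prop:gap}, and finally a small $\delta$. In this
subsection, $C$ denotes constants that depend only on $k$ and $p$.

Let $\mathcal A$ be the set of $R$-typical $x$ that satisfy the
conclusion of Proposition~\ref{prop:gap}. With probability $1-o(1)$ over
$G$, we have $\mathsf P(\mathcal A^c)\le e^{-c_2m}$ for a constant
$c_2>0$, Lemma~\ref{lem:light} applies, and all but $o(m)$ symbols have
a tree as their ball of radius $2t+2$. Fix such a graph.

\paragraph{Step 1: classes.}
For $x,x'\in\mathcal A$, write $x\approx x'$ if $x'=x+Bw$ for some $w$
with $\mathfrak d_t(x,w)<\eta'$. By~\eqref{eq:metric} and the gap, this
is an equivalence relation. Choose a representative $\hat x$ of the
class of each $x$. These choices do not depend on $S$.

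For $|S|=s\le\delta m$, let $V$ be the group of vectors supported on
$S$, and let $\mathcal A_S=\{x:x+V\subseteq\mathcal A\}$. For small
$\delta$,
$$
 \mathsf P(\mathcal A_S^c)\le(q/p_{\min})^se^{-c_2m}\le e^{-c_2m/2}.
$$
Each message in $\mathfrak d_t$ reads a bounded number of coordinates.
Adding $h\in V$ to $x$ therefore changes $\mathfrak d_t(x,w)$ by
$O_t(\sqrt\delta)$, and $\mathfrak d_t(x,w)=O_t(\sqrt{|w|/n})$. For
small $\delta$, the gap and Lemma~\ref{lem:light} give two properties of
$x,x'\in\mathcal A_S$:
\begin{enumerate}
\item[(a)] If $x\approx x'$ and $h\in V$, then $x+h\approx x'+h$.
\item[(b)] If $x'-x\in K$ and $|x'-x|\le2\delta m$, then $x\approx x'$.
\end{enumerate}
By (a), $V$ acts on the classes restricted to $\mathcal A_S$. By (b),
each class has stabilizer $K\cap V$, whose order we denote by $\kappa$.
We call the union of an orbit of classes a \emph{block}.

\paragraph{Step 2: dephasing.}
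Let $\{E_\sigma\}$ have bandwidth at most $\delta m$. Projecting
$\ket{\psi_c}$ onto $\mathcal A_S$ changes the success probability by at
most $2e^{-c_2m/4}$. After averaging over $c$ with $c_S$ fixed, a matrix
entry between $x$ and $x'$ contributes only if $x'-x\in K+V$ and
$|x'-x|\le\delta m$. By (b), such patterns lie in the same block. The
success probability is thus a sum over blocks.

Consider the block of a class $X$, and put $w_h=\mathsf P(X+h)$. Each
class lies in one coset of $K$. The projection of $\ket{\psi_c}$ onto
$X+h$ is therefore a phase times a fixed vector $\phi_h$ with
$\|\phi_h\|^2=w_h$. The value $c_S$ is uniform on a group of order
$q^s/\kappa$, so $\E_c\|E_{c_S}^{1/2}\phi_h\|^2\le\kappa q^{-s}w_h$. By
the triangle inequality, the block contributes at most
\begin{equation}\label{eq:block}
 \frac\kappa{q^s}\Big(\sum_{h\in V/(K\cap V)}\sqrt{w_h}\Big)^2
 =\frac1{\kappa q^s}\Big(\sum_{h\in V}\sqrt{w_h}\Big)^2 .
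\end{equation}

\paragraph{Step 3: a predictor for each class.}
For each symbol $i$, fix an independent copy of $U$ on the covering tree
rooted at $i$, and define the law
$$
 \pi_i(x;u)=\sum_{(u_e)}p\Big(x_i+u+\sum_{e\in\partial i}u_e\Big)
 \prod_{e\in\partial i}M_e^t(x,0)(u_e),\qquad u\in\Z_q .
$$
For $x\in\mathcal A_S$ and $i\in S$, put
$$
 \nu_i(x;u)=\frac1{|V|}\sum_{h\in V}\pi_i\big(\widehat{x+h};u-h_i\big),
 \qquad \Theta(\nu)=\frac1q\sum_u\sqrt{\nu(u)/\nu(0)} .
$$
By (a), $\nu_i(x;\cdot)$ depends only on the class of $x$. Also
$\nu_i(x+h;u)=\nu_i(x;u+h_i)$. Let $\nu(h)=\prod_{i\in S}\nu_i(X;h_i)$.
The Cauchy--Schwarz inequality bounds~\eqref{eq:block} by
$$
 \frac1\kappa\sum_{h\in V}w_h\cdot\frac1{q^s}\sum_{h'\in V}
 \sqrt{\frac{\nu(h')}{\nu(h)}}
 =\sum_{x\text{ in the block}}\mathsf P(x)\prod_{i\in S}\Theta(\nu_i(x)).
$$
Summing over the blocks and averaging over $U$,
\begin{equation}\label{eq:succ}
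 \Succ(S,\delta m)\le2e^{-c_2m/4}
 +\E_x\Big[\mathbf1_{\mathcal A_S}(x)\prod_{i\in S}\E_U\Theta(\nu_i(x))\Big].
\end{equation}

\paragraph{Step 4: averaging over $S$.}
For $x\in\mathcal A$, put
$$
 \theta_i(x)=\E_U\Theta(\pi_i(x)),\qquad
 \alpha_i(x)=\E_U\|\pi_i(\hat x)-\pi_i(x)\| .
$$
In the planted process, $y_a$ has law $\pi$ given the incoming messages,
so the conditional mean of $\Theta(\pi(y_a+\cdot))$ is $\Upsilon(\pi)$.
For large $R$, typicality therefore gives the first bound in
\begin{equation}\label{eq:averages}
 \frac1m\sum_i\theta_i(x)\le P^\be+\eta',\qquad
 \frac1m\sum_i\alpha_i(x)\le C\eta'\qquad(x\in\mathcal A).
\end{equation}
The second follows from $x\approx\hat x$ and gauge invariance.

Call $i\in S$ \emph{isolated} if its ball of radius $2t+2$ is a tree and
contains no other element of $S$. Let $n_S$ count the other elements of
$S$. For isolated $i$, we have $\pi_i(x+h;u-h_i)=\pi_i(x;u)$. On laws
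with entries at least $p_{\min}$, the function $\Theta$ is Lipschitz and
lies between two positive constants. Using Jensen's inequality for the
average over $h$, we obtain
$$
 \prod_{i\in S}\E_U\Theta(\nu_i(x))
 \le\E_{h\in V}\Big[\prod_{i\in S}\theta_i(x)\cdot
 e^{C\sum_{i\in S}\alpha_i(x+h)}\cdot C^{n_S}\Big].
$$

Average over $(S,x,h)$ on the event $x\in\mathcal A_S$. Apply H\"older's
inequality with exponents $\mu',\mu,\mu$, where $1/\mu'+2/\mu=1$. By
Maclaurin's inequality, the mean of a product of nonnegative numbers
over a random $s$-set is at most the $s$-th power of their average. The
three moments are bounded as follows.
\begin{itemize}
\item By~\eqref{eq:averages}, the first is at most
$\big(C^{\mu'-1}(P^\be+\eta')\big)^s$.
\item Given $S$, the law of $x+h$ is at most $p_{\min}^{-s}\mathsf P$.
By~\eqref{eq:averages}, the second is at most
$\big(p_{\min}^{-1}(1+O_\mu(\eta'))\big)^s$.
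\item Draw $S$ one element at a time. With conditional probability
$O_t(\delta)+o(1)$, the ball of the new element is not a tree or
contains an earlier element. Only then does $n_S$ increase, and by at
most $O_t(1)$. The third is at most $(1+O_{\mu,t}(\delta)+o(1))^s$.
\end{itemize}
Take $\mu$ large, then $\eta'$ small, then $\delta$ small. The average
over $S$ of the last term in~\eqref{eq:succ} is then at most
$(P^++\eta/2)^s$. We may assume $\eta<1$. For small $\delta$, the first
term is at most $(\eta/2)^{\delta m}\le(\eta/2)^s$. Their sum is at most
$(P^++\eta)^s$.

\paragraph{Step 5: two-valued costs.}
Let $f$ take two values and let $0<\beta'<\beta$. The weights at
$\beta'$ equal $(1-\eps)p+\eps\unif$ for some $\eps\in(0,1)$. Replacing
each $\bot$ in $y^\eps$ by a uniform value thus gives the planted
process at $\beta'$. Its law $\pi$ is a conditional expectation of
$(1-\eps)\pi^\eps+\eps\unif$. By concavity of $\Upsilon$,
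$$
 P_\infty(\beta)\le P^+(\beta)\le P^\eps(\beta)\le P_\infty(\beta').
$$
If $\beta>\beta_d$, choose $\beta'\in(\beta_d,\beta)$ to get $P^+<1$.
The same inequalities show that $P_\infty$ is monotone in $\beta$, and
that $P^+=P_\infty$ wherever it is continuous. This completes the proof.
\qed

\section{Consequences for DQI}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
Apply the Main Theorem with $\eta=(1-P^+)/2$ and
$s=\lfloor\delta m/T\rfloor$. A correct codeword is correct on $S$, so
the block success is at most $(1-\eta)^s$. For $T\le\delta m$, we have
$s\ge\delta m/(2T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
We may assume $\beta_d<\infty$. Fix $\beta>\beta_d$, with weights $p$,
and take $\eta$ and $s$ as in the previous proof. Then
$s/\log m\to\infty$. For a vector $\Phi$, define the seminorm
$$
 \|\Phi\|_*^2=\E\big\|E_{c_S}^{1/2}Z^c\Phi\big\|^2\le\|\Phi\|^2,
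 \qquad Z^c\ket x=(-1)^{c\cdot x}\ket x,
$$
where the average is over $c$ and the random choice of the decoder.

For $\tau\le p(1)$, let
$\Phi_{\tau,\varphi}=(\sqrt{1-\tau}\ket0+e^{i\varphi}\sqrt\tau\ket1)^{\otimes m}$.
There is a law $\nu$ with $p=p'*\nu$, where $p'=(1-\tau,\tau)$. To each
qubit of~\eqref{eq:state}, apply the isometry
$$
 \ket u\longmapsto\sum_{u_1+u_2=u}
 \sqrt{p'(u_1)\nu(u_2)/p(u)}\;e^{i\varphi u_1}\ket{u_1}\ket{u_2},
$$
and discard the second register. This produces $Z^c\Phi_{\tau,\varphi}$.
The channel preserves the difference between the row and column indices
of a matrix entry, so composing with it does not increase bandwidth. The
Main Theorem gives $\|\Phi_{\tau,\varphi}\|_*^2\le(1-\eta)^s$.

As in~\cite{ACF}, the normalized uniform superposition of the patterns
of weight $j$ is a multiple of the average of
$e^{-ij\varphi}\Phi_{j/m,\varphi}$ over $\varphi$. The multiple is at
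most $\sqrt{m+1}$, since $j$ is a mode of the binomial law with mean
$j$. Let $\Pi$ project onto the weights $j\le p(1)m$. Summing over these
weights gives $\|\Pi\Phi\|_*\le(m+1)(1-\eta)^{s/2}=o(1)$. Reliable
decoding now implies
$$
 1-o(1)\le\|\Phi\|_*\le\|(1-\Pi)\Phi\|+o(1),
$$
so $\|\Pi\Phi\|\to0$. The mean of $1-|x|/m$ under $|\Phi|^2$ is
therefore at most $p(0)+o(1)$.

With block success $1-\epsilon$, the offset-averaged satisfied fraction
of DQI is within $2\sqrt\epsilon$ of this
mean~\cite{SMR},~\cite[Theorem~3.3]{ACF}. Since
$p(0)=\frac12+\frac12\tanh(\beta/2)$, letting $\beta\downarrow\beta_d$
proves the claim.
\end{proof}

\section{Discussion}

For random regular Max-XORSAT, the obstruction at $\beta_d$ extends from
tree-shaped balls to all measurements of bandwidth $\delta m$. A decoder
that succeeds beyond $\beta_d$ must use interference between violation
patterns at linear Hamming distance, even to recover one typical symbol.
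We close with three open problems.
\begin{enumerate}
\item \emph{The threshold itself.} Our $\delta$ comes from compactness.
How does the best $\delta$ behave as $\beta\downarrow\beta_d$, and how
many queries are needed at $\beta_d$?
\item \emph{Other costs and ensembles.} Is $P^+<1$ for every cost and
every $\beta>\beta_d$? Does the Main Theorem hold for Gallager's
ensemble with $q>2$? The restriction is used only for the numbers
$\zeta_e$ in Proposition~\ref{prop:lower}, whose phases could cancel
between layers.
\item \emph{Chosen symbols.} Does exponential decay persist when the
decoder selects a sublinear number of well-separated symbols after
inspecting the instance?
\end{enumerate}

\end{document}
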